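# Nearly Optimal Algorithms for Stochastic Bilevel Optimization with a Nonconvex Lower Level Trained by Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bilevel optimization in which the upper-level function may have unbounded smoothness and the lower-level function is nonconvex. The lower-level solution is the one that training selects: the limit of gradient flow from a fixed initialization. We replace strong convexity by the requirement that this flow converge linearly to a point that is not a strict saddle. This allows manifolds of minimizers and non-global local minima.

We determine the dependence of the oracle complexity on the accuracy $\epsilon$, up to logarithmic factors. If the lower-level Hessian is Lipschitz and the oracle has variance $\sigma^2$, the complexity is $\widetilde\Theta(\epsilon^{-7/3}+\sigma^2\epsilon^{-4})$. For deterministic algorithms with an exact oracle it is $\widetilde\Theta(\epsilon^{-3})$. With one more lower-level derivative it is $\widetilde\Theta(\epsilon^{-2}+\sigma^2\epsilon^{-4})$, as for single-level problems. Our algorithm tracks the whole training trajectory through multilevel corrections. Our lower bounds show that tracking only its endpoint cannot succeed.

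## 1 Introduction

Bilevel optimization models meta-learning, hyperparameter tuning and data reweighting. In each of these, a model $y$ is trained on a loss $g(x,\cdot)$, and $x$ is chosen to make a validation loss $f$ small at the trained model.

Most of the theory requires $g(x,\cdot)$ to be strongly convex [11, 17]. Under this condition, Gong, Hao and Liu [12] showed that a single-loop method, SLIP, finds an $\epsilon$-stationary point with $\widetilde O(\epsilon^{-4})$ stochastic gradients and Hessian-vector products, even if $f$ has unbounded smoothness. In a neural network, however, strong convexity confines the lower level to something like a regularized last layer.

An overparameterized training loss has many minimizers, and their validation losses differ. Selecting the best one is a global nonconvex problem. The one obtained in practice is chosen by the training dynamics [1, 26]. We therefore consider

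$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\lim_{t\to\infty}y_x(t),\qquad \dot y_x=-\nabla_y g(x,y_x),\quad y_x(0)=y^{\rm init}. \tag{1}
$$

Problem (1) poses two difficulties. First, the flow need not contract and the limiting Hessian may be singular, so even the differentiability of $\Phi$ is unclear. Second, $\nabla\Phi(x)$ depends on $g$ along the entire trajectory, and recomputing the trajectory after every update of $x$ is expensive.

We address the first difficulty by an interpolation argument, and the second by correcting earlier trajectories at a few sampled times. Our contributions are as follows.

- We prove that $\Phi$ is continuously differentiable and relaxed smooth up to a logarithm, whenever training converges at a uniform linear rate to a point with positive semidefinite Hessian.
- We give an algorithm, TRACE, that finds an $\epsilon$-stationary point of $\Phi$ with $\widetilde O(\epsilon^{-7/3}+\sigma^2\epsilon^{-4})$ oracle calls, independently of the dimensions. With Lipschitz third derivatives, the first term improves to $\epsilon^{-2}$. To our knowledge, these are the first optimal rates for (1) with a nonconvex lower level.
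- We prove that with an exact oracle, randomized algorithms need $\widetilde\Omega(\epsilon^{-7/3})$ calls and deterministic algorithms need $\widetilde\Omega(\epsilon^{-3})$. Both bounds are tight. They count only calls made far from the lower-level solution set, so they rule out methods that warm-start and then track a solution.

## 2 Related Work

**Strongly Convex Lower Levels.** Non-asymptotic analysis began with [11] and was sharpened in [17]. Unbounded upper-level smoothness was treated in [14, 12]. With exact oracles the optimal rate is $\widetilde\Theta(\epsilon^{-2})$; see [7] and its references. With stochastic gradients alone it is $\epsilon^{-6}$ [13, 23].

**Beyond Strong Convexity.** Chen, Xu and Zhang [8] show that the optimistic formulation is intractable for convex lower levels. They obtain positive results when all small perturbations of $g$ by $f$ satisfy a Polyak–Łojasiewicz (PL) inequality. Other work assumes uniform convexity [27] or a parametric Morse condition [5], or studies relaxed formulations [20, 28].

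The closest work to ours is by Arbel and Mairal [1] and Vicol et al. [26]. The former introduce selection by gradient flow and give an asymptotic analysis of an associated game under a Morse–Bott condition. The latter contrast cold-start formulations such as (1) with warm-start ones. The standard method for cold-start problems is to differentiate through unrolled training [22, 10].

**Techniques Used.** Our upper bounds combine defect correction [25], randomized ODE solvers [18, 15], and recursive variance reduction [9] arranged on a binary tree [3]. Our lower bounds use chain constructions and progress indicators [6, 2], a clipped lower-level perturbation [19, 13], and the bump functions of numerical integration lower bounds [4]. Hiding a secret in many weakly biased signs is also a known device, and we do not claim it as new.

## 3 Preliminaries, Notations and Problem Setup

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_\infty$ for the supremum norm of a function. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide problem constants and powers of $\log(1/\epsilon)$, but not $\sigma$ or the dimensions. A point is $\epsilon$-stationary if $\|\nabla\Phi(x)\|\le\epsilon$.

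**Assumption 3.1 (Upper level [14, 12]).** If $v=(x,y)$ and $v'$ satisfy $\|v-v'\|\le 1/\sqrt{2(L_{x,1}^2+L_{y,1}^2)}$, then

$$
\begin{aligned}
\|\nabla_x f(v)-\nabla_x f(v')\|&\le (L_{x,0}+L_{x,1}\|\nabla_x f(v)\|)\|v-v'\|,\\
\|\nabla_y f(v)-\nabla_y f(v')\|&\le (L_{y,0}+L_{y,1}\|\nabla_y f(v)\|)\|v-v'\|.
\end{aligned}
$$

Moreover, $\|\nabla_y f(x,y^*(x))\|\le l_{f,0}$ for all $x$, and $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 3.2 (Lower-level smoothness).** The function $g$ is $C^2$ and jointly $l_{g,1}$-smooth. The blocks $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are jointly $l_{g,2}$-Lipschitz.

**Assumption 3.3 (Training converges).** There are $D,\mu>0$ such that, for all $x$ and $t\ge0$,

$$
\|y_x(t)-y^*(x)\|\le De^{-\mu t},\qquad \nabla^2_{yy}g(x,y^*(x))\succeq0 .
$$

**Remark:** Let $G=g(x,\cdot)-\inf_y g(x,y)$. Assumption 3.3 holds if, for every $x$, we have $G(y^{\rm init})\le\mu D^2/2$ and the PL inequality $\|\nabla G\|^2\ge2\mu G$ holds on a ball about $y^{\rm init}$ of radius larger than $D$. Indeed, $G$ then decays like $e^{-2\mu t}$ along the flow, and $\frac{d}{dt}\sqrt G\le-\sqrt{\mu/2}\,\|\dot y_x\|$ bounds the remaining length. PL inequalities on such balls are the usual route to convergence for wide networks [21]. Strongly convex problems are covered when $\|y^*(x)-y^{\rm init}\|$ is bounded.

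Uniformity in $x$ cannot simply be dropped. For $g=\sin^2(x)\cos y$ and $y^{\rm init}=\pi/2$, the map $y^*$ jumps at $x=0$.

**Assumption 3.4 (Oracle).** A call at $(x,y,z)$ returns fresh unbiased estimates of $\nabla f$ and $\nabla_y g$ with variance at most $\sigma^2$. It also returns such estimates of $\nabla^2_{yy}g\,z$ and $\nabla^2_{xy}g\,z$ with variance at most $\sigma^2\|z\|^2$.

Outside Appendix E, $C$ denotes constants that depend only on those in Assumptions 3.1–3.3. "Sufficiently small $\epsilon$" refers to the same constants.

## 4 Algorithm and Theoretical Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** Single-loop methods rely on the lower-level iteration forgetting its past errors. Here an error tangent to the solution set is never forgotten. Moreover, if each trajectory is computed from the previous one, a direct stability estimate multiplies the error at every step.

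**Algorithm Design.** We measure a trajectory by its failure to satisfy the integrated differential equation. Under our correction step, this quantity grows only additively. A binary schedule then keeps every trajectory within logarithmically many corrections of one computed from scratch.

For a sufficiently large constant $C_0$, set

$$
T=\max\Big\{1,\frac8\mu\log\frac1\epsilon\Big\},\quad \Lambda=C_0T^2,\quad \eta=\frac{\epsilon}{\Lambda^4},\quad K=\Big\lceil\frac13\log_2\frac1\epsilon\Big\rceil,\quad \nu=\frac{\eta}{K+1}.
$$

No constant $C$ depends on $C_0$, so we use $CT^2\le\Lambda$ freely.

A *path* is a bounded, piecewise continuous function on $[0,T]$. For a path $y$ and a vector $w=(z,p)\in\mathbb R^{d_y}\times\mathbb R^{d_x}$, define the training field and the adjoint field by

$$
a_x(\cdot)=-\nabla_y g(x,\cdot),\qquad b_{x,y}(t,w)=-\big(\nabla^2_{yy}g(x,y(T-t))\,z,\ \nabla^2_{xy}g(x,y(T-t))\,z\big).
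$$

Let $w_x=(z_x,p_x)$ solve $\dot w=b_{x,y_x}(t,w)$ from $(\nabla_y f(x,y_x(T)),0)$. The *defect* of a path $u$ for a field $c$ is

$$
\sup_t\Big\|u(t)-u(0)-\int_0^t c(s,u(s))\,ds\Big\|.
$$

A pair of paths $(y,w)$ is a *$\beta$-record at $x$* if:

- $y(0)=y^{\rm init}$, $p(0)=0$ and $\|z(0)-\nabla_y f(x,y(T))\|\le\beta$;
- the defects of $y$ for $a_x$ and of $w$ for $b_{x,y}$ are at most $\beta$.

We use two standard subroutines.

- $\mathrm{Est}(\cdot,\beta)$ estimates an oracle quantity of variance at most $C\sigma^2$ to within $\beta$, with probability at least $1-\epsilon^4$. Median-of-means does this with $C(1+\sigma^2/\beta^2)\log(1/\epsilon)$ calls [16]. It is exact when $\sigma=0$.
- $\mathrm{Euler}(x,\beta)$ computes the Euler polygon $y$ of $a_x$ from $y^{\rm init}$. It then computes the Euler polygon $w$ of $b_{x,y}$ from $(\nabla_y f(x,y(T)),0)$. It uses $\lceil T/\beta\rceil$ equal steps and obtains every oracle quantity from $\mathrm{Est}(\cdot,\beta)$.

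Algorithm 1 adjusts a reference path $\bar u$, with reference velocity $\bar c$, to a new field $c$ and initial value $u_0$.

> **Algorithm 1: $\mathrm{Correct}(c,u_0;\bar u,\bar c;\delta)$**
>
> Set $M=\lceil\Lambda^6\delta^2/\nu^2\rceil$, $h=T/M$, $V=\Lambda^2\delta$ and $d_0=u_0-\bar u(0)$. For $i=0,\dots,M-1$:
> 1. Define $u=\bar u+d_i$ on the cell $[ih,(i+1)h)$, and draw $t_i$ uniformly from this cell.
> 2. Let $X_i$ be the mean of $1+\lceil\sigma^2/\delta^2\rceil$ fresh estimates of $c(t_i,u(t_i))-\bar c(t_i)$.
> 3. Set $\widehat X_i=X_i\min\{1,V\sqrt M/\|X_i\|\}$ and $d_{i+1}=d_i+h\widehat X_i$.
>
> Return $u$, with $u(T)=\bar u(T)+d_M$.

> **Algorithm 2: TRAjectory CorrEction (TRACE)**
>
> For $k=0,\dots,\lceil9\Delta/(\eta\epsilon)\rceil$:
> 1. Let the *level* $j$ be the largest integer at most $K$ with $2^j\mid k$. Set $\delta_j=3\cdot2^j\epsilon$.
> 2. If $j=K$, let $(\bar y,\bar w)=\mathrm{Euler}(x_k,2^K\eta)$, and let $\bar a,\bar b$ be the slopes of these polygons.
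> 3. If $j<K$, let $k'=k-2^j$ and $(\bar y,\bar w)=(y^{k'},w^{k'})$. Set $\bar a(t)=a_{x_{k'}}(\bar y(t))$ and $\bar b(t)=b_{x_{k'},\bar y}(t,\bar w(t))$.
> 4. Set $y^k=\mathrm{Correct}(a_{x_k},y^{\rm init};\bar y,\bar a;\delta_j)$ and $\hat z=\mathrm{Est}(\nabla_y f(x_k,y^k(T)),\eta)$.
> 5. Set $w^k=(z^k,p^k)=\mathrm{Correct}(b_{x_k,y^k},(\hat z,0);\bar w,\bar b;\delta_j)$.
> 6. Set $m_k=\mathrm{Est}(\nabla_x f(x_k,y^k(T)),\eta)+p^k(T)$.
> 7. If $\|m_k\|\le3\epsilon/4$, return $x_k$. Otherwise set $x_{k+1}=x_k-\eta m_k/\|m_k\|$.

Each path is a sum of at most $K+2$ functions stored on uniform grids. Evaluating it at one time therefore takes $O(K)$ vector operations.

### 4.2 Main Results

#### 4.2.1 Regularity and Upper Bounds

**Theorem 4.1.** Under Assumptions 3.1–3.3, $y^*$ and $\Phi$ are $C^1$ and $\|\nabla y^*\|\le C$. If $0<r=\|x-x'\|\le1/C$, then

$$
\|\nabla\Phi(x)-\nabla\Phi(x')\|\le C\big(\log(1/r)+\|\nabla\Phi(x)\|\big)\,r. \tag{2}
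$$

For sufficiently small $\epsilon$, we also have $\|z_x\|_\infty\le C$ and

$$
\|\nabla\Phi(x)-\nabla_x f(x,y^*(x))-p_x(T)\|\le C\epsilon^2. \tag{3}
$$

**Theorem 4.2.** Suppose Assumptions 3.1–3.4 hold and $\epsilon$ is sufficiently small.

1. TRACE makes $\widetilde O(\epsilon^{-7/3}+\sigma^2\epsilon^{-4})$ calls and returns an $\epsilon$-stationary point with probability at least $1-\epsilon$.
2. If $\sigma=0$, a deterministic variant returns such a point with $\widetilde O(\epsilon^{-3})$ calls.
3. If $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ also have Lipschitz derivatives, a variant returns such a point with probability at least $1-\epsilon$ using $\widetilde O(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ calls. It is deterministic when $\sigma=0$.

**Remark:** The hidden constants are polynomial in $1/\mu$, the other problem constants, and $S=\exp(l_{g,2}D/\mu)$. If $g(x,\cdot)$ is convex, $S$ can be replaced by $1$. We claim optimality in $\epsilon$ and $\sigma$ only.

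**Corollary 4.3.** Suppose the oracle returns only unbiased estimates of $\nabla f$ and $\nabla g$, with variance at most $\sigma^2$. Then Theorem 4.2 holds with $\sigma^2\epsilon^{-6}$ in place of $\sigma^2\epsilon^{-4}$.

#### 4.2.2 Lower Bounds

Let $\mathcal H$ be the class of problems with $d_y=2$ and $x_0=0$ that satisfy the global PL inequality and Assumptions 3.1–3.3 with

$$
L_{x,0}=L_{y,0}=l_{f,0}=l_{g,2}=1,\quad L_{x,1}=L_{y,1}=0,\quad l_{g,1}=2,\quad \mu=\tfrac12,\quad D=\Delta=3.
$$

Call a query $(x,y)$ *far* if $y$ is at distance at least $1$ from $\arg\min g(x,\cdot)$.

**Theorem 4.4.** Fix $A\ge3$ and let $\epsilon$ be sufficiently small. Let the oracle return $f$, $\nabla f$, $g$ and all derivatives of $g$ that exist, without noise. Suppose an algorithm makes at most $\epsilon^{-A}$ calls and, on every problem in $\mathcal H$, outputs an $\epsilon$-stationary point with probability at least $1/2$. Then its worst-case number of far calls is $\widetilde\Omega(\epsilon^{-7/3})$. If the algorithm is deterministic, this number is $\widetilde\Omega(\epsilon^{-3})$.

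**Remark:** Taking $A=3$ gives the same bounds on the total number of calls of any algorithm.

Randomized algorithms also need $\Omega(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ gradients of variance $\sigma^2$ to find an $\epsilon$-stationary point of a $1$-smooth function with initial gap $1$ [6, 2]. That problem is the case of (1) with $g=\|y\|^2/2$ and $f$ independent of $y$. Hence all three parts of Theorem 4.2 are optimal up to logarithms.

Finally, a method that stays near the solution set after a short warm start makes too few far calls. It cannot solve (1) with any polynomial budget.

### 4.3 Proof Sketch

The upper bounds rest on four lemmas, proved in Appendix C under Assumptions 3.1–3.4.

**Lemma 4.5 (Stability).** The following statements hold on $[0,T]$ and on each initial subinterval.

1. If $u(0)=y^{\rm init}$ and $u$ has defect at most $\beta\le\Lambda^{-2}$ for $a_x$, then $\|u-y_x\|_\infty\le\Lambda\beta$.
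2. Let $\|y-y_x\|_\infty\le1/\Lambda$ on $[0,T]$. If $w=(z,p)$ has defect at most $\beta$ for $b_{x,y}$, then $\|z\|_\infty\le C\|z(0)\|+\Lambda\beta$ and $\|w\|_\infty\le\Lambda(\|w(0)\|+\beta)$.

The adjoint field is linear, so part 2 also applies to differences of paths.

**Lemma 4.6 (Records).** Let $(y,w)$ be a $\beta$-record at $x'$, where $\|x-x'\|\le\beta\le\Lambda^{-2}$. Then, for all $t$, each of

$$
y(t)-y_x(t),\quad w(t)-w_x(t),\quad a_{x'}(y(t))-\dot y_x(t),\quad b_{x',y}(t,w(t))-\dot w_x(t)
$$

has norm at most $\Lambda^3\beta$.

**Lemma 4.7 (Restart).** Let $\beta\le\Lambda^{-3}$. If all its estimates succeed, $\mathrm{Euler}(x,\beta)$ returns a $\Lambda\beta$-record at $x$. Its slopes are within $2\Lambda^4\beta$ of $\dot y_x$ and $\dot w_x$.

**Lemma 4.8 (Correction).** Let $(c,u_0)$ be either $(a_x,y^{\rm init})$ or $(b_{x,y},(\hat z,0))$, where $\|y-y_x\|_\infty\le1/\Lambda$ and $\|\hat z\|\le C$. Let $u^\circ$ be the exact solution from $u_0$. Suppose that $\bar c(t)$ can be estimated without bias and with variance at most $C\sigma^2$, and that

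$$
\sup_t\Big\|\bar u(t)-\bar u(0)-\int_0^t\bar c\Big\|\le\beta,\qquad \|\bar c-\dot u^\circ\|_\infty\le\delta,\qquad \max\{\beta,\nu\}\le\delta\le\tfrac12\Lambda^{-2}.
$$

Then, with probability at least $1-\epsilon^4$, the output of Algorithm 1 has defect at most $\beta+\nu$ for $c$.

**Remark:** The coefficient of $\beta$ is exactly one, which allows corrections to be nested. Without noise, a correction at level $j$ costs $\widetilde O(4^j)$ calls and occurs at most once in $2^j$ steps. The amortized cost per step is therefore $\widetilde O(2^K)=\widetilde O(\epsilon^{-1/3})$.

For the lower bounds, we divide an early stretch of training into $n$ time cells. Each cell slightly displaces the trajectory parallel to the solution set. The total displacement reveals the next link of a long chain, but one cell reveals almost nothing about it.

## 5 Conclusion

We determined the optimal dependence on accuracy and noise for bilevel problems whose lower-level solution is selected by a linearly convergent gradient flow. The $\widetilde O(\epsilon^{-4})$ stochastic rate survives the loss of convexity. With exact oracles and a Lipschitz Hessian, the optimal exponent rises from $2$ to $7/3$ for randomized algorithms and to $3$ for deterministic ones. The optimal dependence on the problem constants and the memory needed to attain these rates remain open.

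## Appendix A: Comparison Table

| Work | Lower level | Oracle | Complexity |
|---|---|---|---|
| SLIP [12] | Strongly convex | Stochastic | $\widetilde O(\epsilon^{-4})$ |
| [8] | PL for perturbations of $g$; optimistic selection | Exact | $\widetilde O(\epsilon^{-2})$ |
| [1] | Morse–Bott; game formulation | Exact | Asymptotic |
| This work | Assumptions 3.2 and 3.3 | Variance $\sigma^2\ge0$ | $\widetilde\Theta(\epsilon^{-7/3}+\sigma^2\epsilon^{-4})$ |
| This work | Same | Exact; deterministic algorithms | $\widetilde\Theta(\epsilon^{-3})$ |
| This work | Same, with Lipschitz third derivatives | Variance $\sigma^2\ge0$ | $\widetilde\Theta(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ |

## Appendix B: Proof of Theorem 4.1

**Step 1: Polynomial bounds.** Let $J_x(t)=\partial y_x(t)/\partial x$. Write $H_x(t)=\nabla^2_{yy}g(x,y_x(t))$ and $B_x(t)=\nabla^2_{xy}g(x,y_x(t))^\top$. Then

$$
\dot J_x=-H_xJ_x-B_x,\qquad J_x(0)=0.
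$$

Assumptions 3.2 and 3.3 give

$$
H_x(t)\succeq-l_{g,2}De^{-\mu t}I. \tag{B.1}
$$

Hence the propagator of $\dot v=-H_xv$ over any time interval has norm at most $S=\exp(l_{g,2}D/\mu)$. It follows that $\bar J(t):=\sup_{x,\,s\le t}\|J_x(s)\|\le Sl_{g,1}t$.

Up to time $t$, the matrices $H_x$ and $B_x$ are $l_{g,2}(1+\bar J(t))$-Lipschitz in $x$. Subtracting the equations for $x$ and $x'$ gives

$$
\|J_x(t)-J_{x'}(t)\|\le Sl_{g,2}\,t\,(1+\bar J(t))^2\|x-x'\|. \tag{B.2}
$$

**Step 2: Interpolation.** Fix $t\le t'\le t+1$ and put $G(x)=y_x(t')-y_x(t)$. Then $\|G\|\le2De^{-\mu t}$ everywhere, and $\nabla G$ is $C(1+t)^3$-Lipschitz by (B.2). Taylor's formula with a step of length $\rho=e^{-\mu t/2}$ yields

$$
\|J_x(t')-J_x(t)\|\le\frac{4De^{-\mu t}}\rho+C(1+t)^3\rho\le Ce^{-\mu t/4}.
$$

Summing over unit intervals shows that $J_x(t)$ converges uniformly in $x$. Thus $y^*$ is $C^1$, and

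$$
\|J_x(t)-\nabla y^*(x)\|\le Ce^{-\mu t/4},\qquad \bar J(t)\le C. \tag{B.3}
$$

**Step 3: Modulus of continuity.** Insert $\bar J\le C$ into (B.2), and take $t=(4/\mu)\log(1/r)$. Together with (B.3), this gives

$$
\|\nabla y^*(x)-\nabla y^*(x')\|\le Cr\log(1/r).
$$

By the chain rule, $\nabla\Phi=\nabla_x f+(\nabla y^*)^\top\nabla_y f$ at $(x,y^*(x))$. In particular,

$$
\|\nabla_x f(x,y^*(x))\|\le\|\nabla\Phi(x)\|+C. \tag{B.4}
$$

Since $y^*$ is $C$-Lipschitz, Assumption 3.1 now gives (2).

**Step 4: The adjoint.** We have $\|y_x(T)-y^*(x)\|\le D\epsilon^8$, so $z_x(0)$ is within $C\epsilon^8$ of $\nabla_y f(x,y^*(x))$. By (B.1), $\|z_x\|_\infty\le S\|z_x(0)\|\le C$. Moreover,

$$
\frac d{dt}\big[J_x(T-t)^\top z_x(t)\big]=B_x(T-t)^\top z_x(t)=-\dot p_x(t).
$$

Therefore $p_x(T)=J_x(T)^\top z_x(0)$, and (3) follows from (B.3). ∎

The limit $y^*(x)$ is a critical point of $g(x,\cdot)$. Hence $\|\dot y_x\|_\infty\le l_{g,1}D$, and both $y_x$ and $w_x$ are $C$-Lipschitz in time. We use this below.

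## Appendix C: Omitted Proofs in Section 4.3

### C.1 Proof of Lemma 4.5

Let $e(t)=u(t)-y^{\rm init}-\int_0^ta_x(u)$ and $E=u-e-y_x$. The function $E$ is absolutely continuous, with $E(0)=0$ and

$$
\dot E=-\bar H(t)(E+e).
$$

Here $\bar H(t)$ is the average of $\nabla^2_{yy}g(x,\cdot)$ on the segment from $y_x(t)$ to $u(t)$. As long as $\|E\|\le1/\Lambda$, (B.1) gives $\bar H(t)\succeq-(l_{g,2}De^{-\mu t}+1/T)I$. Grönwall's inequality then gives

$$
\|E\|\le3Sl_{g,1}T\beta\le\Lambda\beta/2\le1/(2\Lambda).
$$

By continuity this bound holds throughout, which proves part 1.

In part 2, the matrix $\nabla^2_{yy}g(x,y(T-t))$ satisfies the same lower bound with time reversed. The same argument gives

$$
\|z\|_\infty\le3S(\|z(0)\|+l_{g,1}T\beta)+\beta.
$$

Finally, $\|p\|_\infty\le\|p(0)\|+l_{g,1}T\|z\|_\infty+\beta$. ∎

### C.2 Proof of Lemma 4.6

Lemma 4.5 gives $\|y-y_{x'}\|_\infty\le\Lambda\beta\le1/\Lambda$. By (B.3), $\|y-y_x\|_\infty\le2\Lambda\beta$. Since $z_x$ is bounded,

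$$
\|a_{x'}(y(t))-\dot y_x(t)\|\le C\Lambda\beta,\qquad \|b_{x',y}(t,w_x(t))-\dot w_x(t)\|\le C\Lambda\beta.
$$

Thus $w-w_x$ has defect at most $CT\Lambda\beta$ for $b_{x',y}$. Its initial value has norm at most $C\Lambda\beta$, by Assumption 3.1. Part 2 of Lemma 4.5 gives $\|w-w_x\|_\infty\le CT\Lambda^2\beta$. The field $b_{x',y}$ is $C$-Lipschitz in $w$, so the last velocity obeys a bound of the same form. All four bounds are at most $\Lambda^3\beta$. ∎

### C.3 Proof of Lemma 4.7

We use induction over the nodes. Suppose the nodes of $y$ constructed so far are within $1$ of $y_x$. The slopes leaving them are bounded by $C$, so they differ from $a_x(y(t))$ by at most $C\beta$ on their cells. The defect up to the next node is then at most $CT\beta\le\Lambda\beta$. Lemma 4.5 places the polygon, up to and including that node, within $\Lambda^2\beta\le1/\Lambda$ of $y_x$. This continues the induction.

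Consequently $y$ is $C$-Lipschitz in time and $\|z(0)\|\le C$. Let $C'$ be the constant in part 2 of Lemma 4.5. Suppose the nodes of $z$ constructed so far have norm at most $C'\|z(0)\|+1$. Then the slopes of $w$ differ from $b_{x,y}(t,w(t))$ by at most $C\beta$. The defect up to the next node is again at most $\Lambda\beta$, and Lemma 4.5 continues the induction.

Thus $(y,w)$ is a $\Lambda\beta$-record. By Lemma 4.6, its slopes have error at most $C\beta+\Lambda^4\beta\le2\Lambda^4\beta$. ∎

### C.4 Proof of Lemma 4.8

Put $I(t)=c(t,u(t))-\bar c(t)$ and

$$
r(t)=u(t)-\bar u(t)-d_0-\int_0^tI.
$$

Then

$$
u(t)-u(0)-\int_0^tc(s,u(s))\,ds=\Big[\bar u(t)-\bar u(0)-\int_0^t\bar c\Big]+r(t).
$$

It suffices to prove $\|r\|_\infty\le\nu$.

Call cell $i$ *good* if $\|r\|\le\nu$ on $[0,ih]$. This is decided before $t_i$ is drawn, and cell $0$ is good. If cell $i$ is good, then $u$ has defect at most $2\delta$ on $[0,ih]$. Lemma 4.5 gives $\|u(ih)-u^\circ(ih)\|\le2\Lambda\delta$. Within the cell, $u-u^\circ$ changes by at most $2\beta+h\delta$. Hence, throughout a good cell,

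$$
\|u-u^\circ\|\le3\Lambda\delta\le1,\qquad \|I\|\le C\Lambda\delta. \tag{C.1}
$$

In particular, the vectors used in Hessian-vector products have norm at most $C$.

Let $\mathbb E_i$ denote expectation given the history before cell $i$. On a good cell,

$$
\mathbb E_iX_i=\frac1h\int_{ih}^{(i+1)h}I,\qquad \mathbb E_i\|X_i\|^2\le V^2,\qquad \|\mathbb E_i(\widehat X_i-X_i)\|\le\frac{\mathbb E_i\|X_i\|^2}{V\sqrt M}\le\frac V{\sqrt M}.
$$

We use the following consequence of [24, Theorem 3.4]. If Euclidean martingale differences satisfy $\|Y_i\|\le R$ and $\sum_i\mathbb E_i\|Y_i\|^2\le s^2$ almost surely, then

$$
\Pr\Big\{\max_k\Big\|\sum_{i<k}Y_i\Big\|\ge\lambda\Big\}\le2\exp\Big(-\frac{\lambda^2}{2s^2+2R\lambda/3}\Big).
$$

Apply it to $Y_i=\mathbf 1\{i\text{ good}\}(\widehat X_i-\mathbb E_i\widehat X_i)$, with $R=2V\sqrt M$ and $s^2=MV^2$. With probability at least $1-\epsilon^4$, all partial sums have norm at most $\lambda=CV\sqrt M\log(1/\epsilon)$.

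On this event, suppose cell $i$ is good. All earlier cells are then good, and on $[ih,(i+1)h]$,

$$
\|r\|\le h\big(\lambda+V\sqrt M+V\big)\le\frac{CT^2V}{\sqrt M}\le\frac{CT^2}\Lambda\,\nu\le\nu. \tag{C.2}
$$

Induction on $i$ completes the proof. ∎

## Appendix D: Proofs of Theorem 4.2 and Corollary 4.3

### D.1 The Outer Iteration

Suppose each $(y^k,w^k)$ is an $\eta$-record at $x_k$ and all estimates succeed. Write $G_k=\|\nabla\Phi(x_k)\|$. Lemma 4.6, Assumption 3.1, (3) and (B.4) give

$$
\|m_k-\nabla\Phi(x_k)\|\le C(1+G_k)(\Lambda^3\eta+\epsilon^2)\le(\epsilon+G_k)/8.
$$

If $\|m_k\|\le3\epsilon/4$, this implies $G_k\le\epsilon$.

Otherwise $G_k\ge5\epsilon/9$, so the error is at most $0.35\,G_k$. Hence

$$
\langle\nabla\Phi(x_k),m_k/\|m_k\|\rangle\ge G_k-2\|m_k-\nabla\Phi(x_k)\|\ge0.3\,G_k.
$$

By (2), the gradient changes by at most $0.1\,G_k$ along the step. Thus $\Phi$ decreases by at least $0.2\,\eta G_k\ge\eta\epsilon/9$. The algorithm therefore returns an $\epsilon$-stationary point within its $\widetilde O(\epsilon^{-2})$ iterations.

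### D.2 Part 1

Let $n_k\le K$ be the number of ones in the binary expansion of $k\bmod2^K$. We show by induction that, unless a subroutine fails, both paths at iteration $k$ have defect at most $(n_k+1)\nu\le\eta$.

If $j=K$, the references satisfy the first condition of Lemma 4.8 with $\beta=0$. By Lemma 4.7, their velocities are within $2^{K+1}\epsilon$ of $\dot y_{x_k}$ and $\dot w_{x_k}$.

If $j<K$, then $n_{k'}=n_k-1$, so we may take $\beta=n_k\nu$. Also $\|x_k-x_{k'}\|\le2^j\eta$. By Lemma 4.6, the reference velocities are within $2^j\epsilon$ of $\dot y_{x_k}$ and $\dot w_{x_k}$.

In both cases $\delta_j\le6\epsilon^{2/3}\le\Lambda^{-2}/2$. Lemma 4.8 gives the claim for $y^k$.

For the adjoint pass, let $u^\circ$ solve $\dot u=b_{x_k,y^k}(t,u)$ from $(\hat z,0)$. Then $(y^k,u^\circ)$ is an $\eta$-record, so $\|\dot u^\circ-\dot w_{x_k}\|_\infty\le\epsilon$ by Lemma 4.6. Therefore $\|\bar b-\dot u^\circ\|_\infty\le\delta_j$, and Lemma 4.8 gives the claim for $w^k$.

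A correction at level $j$ uses $\widetilde O(4^j+\sigma^2\epsilon^{-2})$ calls. A restart uses $\widetilde O(\epsilon^{-2/3}(1+\sigma^2\epsilon^{-4/3}))$ calls, which is the same order as a correction at level $K$. The total is

$$
\widetilde O\Big(\epsilon^{-2}\sum_{j=0}^K2^{-j}\big(4^j+\sigma^2\epsilon^{-2}\big)\Big)=\widetilde O\big(\epsilon^{-7/3}+\sigma^2\epsilon^{-4}\big).
$$

There are $\widetilde O(\epsilon^{-7/3})$ invocations of Est and Correct. Given earlier successes, each fails with probability at most $\epsilon^4$. A union bound and Section D.1 finish the proof. ∎

### D.3 Part 2

Set $(y^k,w^k)=\mathrm{Euler}(x_k,\eta/\Lambda)$ at every iteration. This is an $\eta$-record by Lemma 4.7, and it costs $\widetilde O(1/\epsilon)$ calls. Apply Section D.1. ∎

### D.4 Part 3

Constants may now depend on the additional Lipschitz constant. Let $K$ be the largest integer with $\delta_K\le\Lambda^{-7}$, and again set $\nu=\eta/(K+1)$. Then $2^K=\widetilde\Theta(1/\epsilon)$ and $\nu\ge\epsilon/\Lambda^5$. Modify TRACE as follows.

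- At level $K$, use the $\nu$-record $\mathrm{Euler}(x_k,\nu/\Lambda)$ without correction.
- At level $j<K$, run Algorithm 1 with $M=\lceil\Lambda^2\delta_j/\nu\rceil$. Take $t_i$ to be the midpoint of its cell, and set $\widehat X_i=\mathrm{Est}(I(t_i),\nu/\Lambda)$.

We repeat the inductions of Sections C.4 and D.2, with $\delta=\delta_j$. The bounds (C.1) are unchanged. Only (C.2) needs a replacement.

In the adjoint pass, put

$$
\Psi(x,y,z)=-\big(\nabla^2_{yy}g(x,y)z,\ \nabla^2_{xy}g(x,y)z\big),\qquad \chi(t)=\big(x_{k'},y^{k'}(T-t),z^{k'}(t)\big).
$$

In the training pass, put $\Psi(x,y)=-\nabla_y g(x,y)$ and $\chi(t)=(x_{k'},y^{k'}(t))$. Both passes use the same uniform grid. In the interior of a good cell, therefore,

$$
I(t)=\Psi(\chi(t)+v)-\Psi(\chi(t))
$$

for a vector $v$ that does not depend on $t$. Lemma 4.6 and (C.1) give $\|v\|\le C\Lambda\delta$.

The path $\chi$ is within $C\epsilon$ of a $C$-Lipschitz path, so it oscillates by at most $C(h+\epsilon)$ on the cell. The derivative of $\Psi$ is $C$-Lipschitz for bounded $z$. Hence $I$ oscillates by at most $C\Lambda\delta(h+\epsilon)$. In place of (C.2), we obtain

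$$
\|r\|\le CT\Lambda\delta(h+\epsilon)+\frac{T\nu}\Lambda\le\frac{\Lambda^2\delta}{3M}+\frac{\Lambda^2\delta\epsilon}3+\frac\nu3\le\nu.
$$

An iteration at any level $j\le K$ now uses $\widetilde O(2^j)$ estimates. Each costs $\widetilde O(1+\sigma^2\epsilon^{-2})$ calls. Summing over levels gives $\widetilde O(\epsilon^{-2})$ estimates in total. A union bound and Section D.1 give the claim. ∎

### D.5 Corollary 4.3

Replace Hessian-vector products by estimates of

$$
\frac{\nabla g(x,y+\rho z)-\nabla g(x,y)}\rho,\qquad \rho=\nu/\Lambda^3.
$$

For $\|z\|\le C$, the bias is at most $C\rho$. This is less than half of every tolerance passed to Est. It adds at most $CT\rho$ to (C.2), which is absorbed there. The variance is at most $C\sigma^2/\rho^2$. The preceding proofs therefore apply with $\sigma$ replaced by $\widetilde O(\sigma/\epsilon)$. ∎

## Appendix E: Proof of Theorem 4.4

Notation in this appendix is local, and $C$ denotes absolute constants.

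### E.1 A Chain Stored in a Table

Let $\psi$ be the distribution function of the density proportional to $\exp(-1/(r(1-r)))$ on $(0,1)$. It is smooth, it vanishes to infinite order on $(-\infty,0]$, and $\psi(1/2)=1/2$. Its density increases up to $1/2$ and is symmetric about $1/2$. Hence

$$
\psi'\ge\min\{\psi,1-\psi\}\ge\psi(1-\psi). \tag{E.1}
$$

Let $\omega(r)=\int_0^r\psi(3-|s|)\,ds$. This function is odd and nondecreasing, satisfies $|\omega|\le3$, and equals $r$ on $[-2,2]$.

Fix integers $N,n,m\ge1$ and a number $\theta\in(0,1/2]$. An instance is specified by *labels* $\ell_i\in\{\pm1\}^m$ and a *table* $\xi_{ij}\in[-1,1]^m$, for $i\le N$ and $j\le n$. The table is *balanced* if

$$
c_{il}:=\frac{\ell_{il}}{n\theta}\sum_{j=1}^n\xi_{ijl}\in[\tfrac12,2]\qquad\text{for all }i,l.
$$

For $v=(v_1,\dots,v_N)\in(\mathbb R^m)^N$, set $\tau_0=1$ and

$$
\tau_i=\prod_{l=1}^m\psi(\ell_{il}v_{il}),\qquad \pi_i=\psi(2\tau_{i-1}-1)\,\psi\Big(1-4\sum_{k\ge i}\tau_k^2\Big),\qquad R_j=\sum_{i=1}^N\pi_i\sum_{l=1}^m\xi_{ijl}\,\omega(v_{il}).
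$$

With $\Gamma=(48\|\psi'\|_\infty+1)m$, define

$$
P=\sum_{i,l}(|v_{il}|-1)_+^2-\Gamma\sum_{i=1}^N\tau_i,\qquad F=P-\frac1{n\theta}\sum_{j=1}^nR_j.
$$

The *active index* at $v$ is $i(v)=1+\max\{i:\tau_i>1/2\}$. Every $\pi_i$ with $i\ne i(v)$ vanishes at $v$ with all its derivatives. For $i>i(v)$ this is due to its first factor, and for $i<i(v)$ to its second.

**Lemma E.1.** For $0\le r\le3$, we have $\|\nabla^rR_j\|\le Cm^4$. If the table is balanced and $\tau_N(v)\le1/2$, then $\|\nabla F(v)\|\ge1/8$.

*Proof.* The product rule gives $\|\nabla^r\tau_k\|\le Cm^r$. Put $Z=\sum_{k\ge i}\tau_k^2$. Where $Z>1/4$, the function $\pi_i$ vanishes locally. Where $Z\le1/4$, the blocks are orthogonal, so

$$
\|\nabla Z\|^2=4\sum_{k\ge i}\tau_k^2\|\nabla\tau_k\|^2\le Cm^2.
$$

The second and third derivatives of $Z$ are block diagonal, with norms at most $Cm^2$ and $Cm^3$. Thus $\|\nabla^r\pi_i\|\le Cm^r$. At most one summand of $R_j$ is active, which proves the first claim.

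For the second claim, reflect coordinates so that every label has all entries $1$. Let $i=i(v)\le N$. The active part of $(n\theta)^{-1}\sum_jR_j$ is $\pi_i\sum_lc_{il}\omega(v_{il})$. The sum over $l$ has absolute value at most $6m$, and $|\partial\pi_i/\partial\tau_k|\le8\|\psi'\|_\infty$. By the choice of $\Gamma$, every coordinate with $v_{kl}\le1$ satisfies

$$
-\partial_{kl}F\ge m\,\partial_{kl}\tau_k+\tfrac12\mathbf 1\{k=i\}\,\pi_i\,\omega'(v_{kl})+2(-v_{kl}-1)_+. \tag{E.2}
$$

All three terms are nonnegative.

In each block with $\tau_k<1$, choose a smallest coordinate $v_{kl}$. It is less than $1$, and $1-\psi(v_{kl})\ge(1-\tau_k)/m$. By (E.1), $m\,\partial_{kl}\tau_k\ge\tau_k(1-\tau_k)$. Hence

$$
\|\nabla F\|^2\ge\sum_{k=1}^N\tau_k^2(1-\tau_k)^2.
$$

There are three cases.

- If $\tau_{i-1}\le3/4$, then $i\ge2$ and $\tau_{i-1}>1/2$, so $\|\nabla F\|\ge3/16$.
- If $Z\ge1/8$, then $\|\nabla F\|^2\ge1/32$, because $\tau_k\le1/2$ for $k\ge i$.
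- Otherwise $\pi_i\ge1/4$. Apply (E.2) to a smallest coordinate of block $i$. The second term is at least $1/8$ if this coordinate is at least $-2$. If it is not, the third term is at least $2$. ∎

### E.2 The Bilevel Instance

Let $y=(s,u)\in\mathbb R^2$ and $y^{\rm init}=(2,0)$. Let $\gamma=c_0m^{-4}$ for a small absolute constant $c_0$. Define

$$
W(x,s)=\frac{\gamma s}{n^2}\sum_{j=1}^n\psi'\big(n(s-1)-j+1\big)R_j(nx),
$$

$$
g(x,y)=\frac{s^2}2-\frac{\omega(nu)}nW(x,s),\qquad f(x,y)=\frac{\gamma\theta}{n^2}P(nx)-u.
$$

The $j$th summand of $W$ is supported in the cell $s\in[1+\frac{j-1}n,1+\frac jn]$.

**Lemma E.2.** Let $N=\lfloor n^2/\theta\rfloor$. For all labels and tables, $(f,g)\in\mathcal H$ and

$$
\Big\|\nabla\Phi(x)-\frac{\gamma\theta}n\nabla F(nx)\Big\|\le Cn^{-4}.
$$

*Proof.* By Lemma E.1 and the choice of $c_0$, for $0\le r\le3$,

$$
\|\nabla^rW\|\le\tfrac1{10}n^{r-2},\qquad \|\nabla^r(g-s^2/2)\|\le\tfrac1{10}n^{r-3}. \tag{E.3}
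$$

This gives Assumption 3.2.

Outside $1\le s\le2$, we have $g=s^2/2$. Inside, $0.4\le g\le0.6s^2$ and $\partial_sg\ge0.9s$. So the minimizers form the line $s=0$, and $\|\nabla_y g\|^2\ge g$ everywhere. This is the PL inequality with $\mu=1/2$. Since $g(x,y^{\rm init})=2$, Assumption 3.3 holds with $D=3$.

The gradient of $f$ is Lipschitz with constant $\gamma\theta(2+C\Gamma m^2)\le1$, and $\|\nabla_y f\|=1$.

Along the flow, $s$ falls from $2$ to $1$ at speed at least $0.9$. Afterwards $u$ stays at a constant value $u^*(x)$. Since $|\dot u|\le|W|$, we have $|u|\le n^{-2}$ throughout, and so $\omega(nu)=nu$. Using $P(0)=0$ and $P\ge-\Gamma N$, we get

$$
\Phi(0)-\inf\Phi\le\gamma\theta\Gamma N/n^2+2n^{-2}\le3.
$$

Thus $(f,g)\in\mathcal H$.

Now parametrize the trajectory by $s\in[1,2]$. With $W_s=\partial_sW$,

$$
-\frac{du}{ds}=\frac W{s-uW_s}=\frac Ws+E,\qquad E=\frac{uWW_s}{s(s-uW_s)}.
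$$

For $|u|\le n^{-2}$, (E.3) gives $|\partial_uE|\le Cn^{-3}$ and $\|\partial_xE\|\le Cn^{-4}$. Differentiating the equation in $x$ and applying Grönwall's inequality gives $\|\nabla_xu(s)\|\le C/n$. The total derivative of $E$ in $x$ along the trajectory is therefore $O(n^{-4})$. Finally,

$$
u^*(x)=\int_1^2\Big(\frac Ws+E\Big)ds=\frac\gamma{n^3}\sum_{j=1}^nR_j(nx)+\int_1^2E\,ds.
$$

Substituting this into $\Phi=\gamma\theta n^{-2}P(nx)-u^*(x)$ proves the lemma. ∎

### E.3 What a Call Reveals

A call at $(x,s,u)$ *guesses* that $\ell_i$ is the sign vector of block $i$ of $x$, for every $i$. It *hits* $\ell_i$ if this guess is correct. If the guess is wrong, $\tau_i$ vanishes at $nx$ with all its derivatives. The answer to the call is therefore determined by the query point and two pieces of information:

- the set of labels that it hits;
- if $1\le s\le2$, at most one table entry $\xi_{ij}$, where $i=i(nx)$ and $j$ is the cell containing $s$.

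We give this information to the algorithm, and say that the call *reads* that entry. Only far calls read entries. A call that reads from row $i\ge2$ also hits $\ell_{i-1}$. We treat the output as one last call that reads nothing.

Set $m=\lceil4(A+3)\log(1/\epsilon)\rceil$, so that $(3/4)^m\le\epsilon^{A+3}$. In both cases below, the parameters satisfy $\gamma\theta/(10n)\ge\epsilon$ and $n^{-4}=o(\epsilon)$. By Lemmas E.1 and E.2, an $\epsilon$-stationary output must then hit $\ell_N$ whenever the table is balanced.

For an integer $q\ge1$, call a hit of $\ell_i$ *early* if previous calls have read fewer than $q$ distinct entries of row $i$. Suppose $\ell_N$ is hit and no hit is early. Then $q$ entries of row $N$ were read, so $\ell_{N-1}$ was hit. Repeating this argument down to row $1$ shows that

$$
\text{the algorithm made at least }Nq\text{ far calls.} \tag{E.4}
$$

### E.4 Randomized Algorithms

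Take

$$
n=\Big\lfloor\Big(\frac{\gamma m}{10\epsilon}\Big)^{2/3}\Big\rfloor,\qquad \theta=\frac m{\sqrt n},\qquad q=\Big\lfloor\frac1{8\theta^2}\Big\rfloor.
$$

Draw the labels independently and uniformly. Given the labels, draw the $\xi_{ijl}$ as independent signs with mean $\theta\ell_{il}$. By Hoeffding's inequality, the table is unbalanced with probability at most $2Nm\,e^{-m^2/8}=o(1)$.

Consider $q$ independent signs whose common mean is either $\theta$ or $-\theta$. The Kullback–Leibler divergence between the two laws is at most $4q\theta^2\le1/2$. By Pinsker's inequality, a uniformly random choice between them can be identified with probability at most $3/4$. The $m$ coordinates are independent. Hence any function of $q$ independent entries of row $i$ equals $\ell_i$ with probability at most $(3/4)^m$.

Fix $i$. Condition on the algorithm's randomness and on all other labels and rows. Consider a modified run, with the same call budget, in which every guess for $\ell_i$ is declared wrong. It chooses the same queries as the true run, up to and including the first hit of $\ell_i$.

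In the modified run, the distinct entries of row $i$, in the order read, are independent and identically distributed given $\ell_i$. They may therefore be drawn in advance. Every guess made before $q$ entries have been read is a function of the first $q$ entries. If any hit of $\ell_i$ is early, then the first one is. A union bound over calls and rows gives

$$
\Pr\{\text{some hit is early}\}\le N(\epsilon^{-A}+1)(3/4)^m=o(1),
$$

because $N\le\epsilon^{-2}$.

Thus (E.4) holds with probability at least $1/2-o(1)$. Finally,

$$
Nq=\widetilde\Theta(n^{5/2}\cdot n)=\widetilde\Theta(\epsilon^{-7/3}).
$$

### E.5 Deterministic Algorithms

Take $n=\lfloor\gamma/(20\epsilon)\rfloor$, $\theta=1/2$ and $q=\lfloor n/2\rfloor$. We construct the instance while the algorithm runs.

Every row starts *open*. While row $i$ is open, all guesses for $\ell_i$ are declared wrong, and all entries read from it are set to zero. After the call that reads its $q$th distinct entry, we *close* the row. This means choosing $\ell_i$ different from all guesses made for it so far, and setting all unread entries of the row equal to $\ell_i$. Such a label exists because $2^m>\epsilon^{-A}+1$. After the output, we close all remaining rows in the same way.

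The resulting instance agrees with every answer given. At least half of each row equals its label, and the rest is zero. Hence $c_{il}\in[1,2]$ and the table is balanced. No hit is early, so (E.4) gives at least

$$
Nq=\Theta(n^3)=\widetilde\Theta(\epsilon^{-3})
$$

far calls. This completes the proof of Theorem 4.4. ∎
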